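# How Many Questions Does It Take to Elicit a Prioritized Skyline?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *p-skyline relation* combines preferences over $n$ attributes according to their relative importance. Mindolin and Chomicki construct such relations from examples supplied by the user. We let the system ask instead: it builds two tuples, asks whether the first is preferred to the second, and uses the answer to choose its next question. We assume that the preferences over individual attributes are known and that the answers are correct.

We show that $\log_2 n!+O(n)$ questions are necessary and sufficient to identify a p-skyline relation. Under any prior distribution $\mu$, a relation $\succ$ is identified after at most $\log_2(1/\mu(\succ))+6n$ questions. Our main result removes the structural restriction that p-skylines place on importance. If importance is an *arbitrary* strict partial order $\Gamma$, then $O(\log(1/\mu(\Gamma))+n)$ questions suffice. These strategies are deterministic. Their running time is polynomial in an explicit description of the prior, which may be exponential in $n$. For p-skyline relations we also give an algorithm that asks $O(n\log n)$ questions in time polynomial in $n$. Finally, exponentially many questions can be necessary if attributes may repeat in a p-expression, or if only stored tuples may be compared.

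## 1 Introduction

A preference query is only as useful as the preference relation behind it. In a skyline query [4], that relation is determined by the preferences over individual attributes. The *p-skyline* framework of Mindolin and Chomicki [18] lets some attributes be more important than others. This describes users more accurately and shortens query results, but the system now has to find out which attributes matter more.

Mindolin and Chomicki consider it impractical to ask about the attributes pair by pair. Their user marks some tuples as superior or inferior, and the system looks for a relation that fits. Many relations may fit, and deciding whether one exists is NP-complete when both kinds of examples are present.

We ask a complementary question: *if the system chooses the examples, how many does it need to determine the relation exactly?* A well-chosen pair of tuples can settle many pairs of attributes at once.

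**Example 1.** Ann wants a laptop that is cheap and light, with a long battery life and a large screen.

| | price | weight | battery | screen |
|---|---|---|---|---|
| $t_1$ | 900 | 1.2 | 8 | 15 |
| $t_2$ | 1100 | 1.6 | 12 | 14 |
| $t_3$ | 1000 | 1.9 | 7 | 13 |

The laptop $t_1$ beats $t_2$ in everything except battery life. If Ann does not prefer $t_1$ to $t_2$, then no attribute is more important to her than *battery*. The laptop $t_3$ beats $t_2$ only in price. If she prefers $t_3$ to $t_2$, then *price* is more important than every other attribute.

A yes/no answer carries at most one bit, so telling apart a set $\mathcal C$ of candidate relations takes at least $\log|\mathcal C|$ questions. (All logarithms are binary.) For total orders, Fredman [10] proved that $\log|\mathcal C|+2n$ pairwise comparisons always suffice. For partial orders, pairwise comparisons admit no such bound: a family of about $n^2$ candidates can require about $n^2$ questions. We show that comparing *tuples* restores it.

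- For p-skyline relations, $\log|\mathcal C|+6n$ questions suffice for every $\mathcal C$, and the analogous bound holds for every prior (Theorem 2). In the worst case, eliciting a p-skyline relation takes only $O(n)$ more questions than sorting the attributes (Corollary 2).
- If importance may be any strict partial order, $O(\log|\mathcal C|+n)$ questions suffice for every $\mathcal C$, and again for every prior (Theorem 3). This is our main result, and it needs a different method.
- No bound of this form holds for p-expressions with repeated attributes (Theorem 4), or when only stored tuples may be compared (Proposition 2).

The strategies behind the first two results work with an explicit list of candidates. Theorem 1 gives a polynomial-time algorithm for p-skyline relations that needs no list and asks $O(n\log n)$ questions. Throughout, the attribute preferences are known and the user answers correctly.

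Section 2 defines the model. Section 3 treats p-skyline relations, Section 4 arbitrary importance orders, and Section 5 the limits of the approach. Sections 6 and 7 discuss related and future work. All proofs are in the Appendix.

## 2 Basic notations

### 2.1 p-skyline relations

Let $\mathcal A$ be a set of $n\ge2$ attributes. Each attribute $A$ has an infinite domain with a known total order $>_A$. For tuples $o,o'$, let $BetIn(o,o')=\{A : o.A>_Ao'.A\}$.

A *p-expression* is built from attributes using Pareto accumulation $\otimes$ and prioritized accumulation $\&$ [14]. Write $o\approx_\pi o'$ if $o$ and $o'$ agree on all attributes occurring in $\pi$. A single attribute $A$ induces the relation $o.A>_Ao'.A$, and

$$\succ_{\pi\,\&\,\rho}\;=\;\succ_\pi\cup\,(\approx_\pi\cap\succ_\rho),$$

$$\succ_{\pi\otimes\rho}\;=\;(\succ_\pi\cap\approx_\rho)\cup(\approx_\pi\cap\succ_\rho)\cup(\succ_\pi\cap\succ_\rho).$$

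A *p-skyline relation* is induced by a p-expression in which every attribute occurs exactly once. Its *p-graph* has an edge $(A,B)$ whenever some subexpression $\pi\,\&\,\rho$ has $A$ in $\pi$ and $B$ in $\rho$. The edge means that $A$ is more important than $B$. The p-graph of the skyline relation has no edges.

For a graph $\Gamma$, let $Pa(B)$ be the set of parents of $B$, and $Ch(L)$ the set of children of members of $L$. A parent $C$ of $B$ is *immediate* if there is no $A$ with $(C,A),(A,B)\in\Gamma$. We use three results of Mindolin and Chomicki [18, Theorems 2, 3 and 5].

**(F1)** A graph on $\mathcal A$ is a p-graph iff it is a strict partial order and has the `Envelope` property: for distinct $A,B,C,D$, if $(A,B),(C,D),(C,B)$ are edges, then so is one of $(C,A),(A,D),(D,B)$.

**(F2)** Two p-skyline relations are equal iff their p-graphs are equal.

**(F3)** For $o\ne o'$, we have $o\succ o'$ iff $BetIn(o',o)\subseteq Ch(BetIn(o,o'))$.

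An *importance graph* is any strict partial order on $\mathcal A$. It defines a preference relation through the condition in (F3). Such relations are studied in [1, 5].

### 2.2 Tests and strategies

**Definition 1 (Test).** A *test* presents two distinct tuples $o,o'$ and asks whether $o\succ o'$. We denote it by $(L,R)$, where $L=BetIn(o,o')$ and $R=BetIn(o',o)$.

Under an importance graph, the answer is yes iff $R\subseteq Ch(L)$. It is known in advance if $L$ or $R$ is empty. Any two disjoint nonempty sets $L,R$ can be realized using two values per attribute.

A *strategy* deterministically chooses each test from the earlier answers and eventually names a relation. A *prior* is a probability distribution $\mu$ on relations.

**Problem IDENTIFY.** *Given a prior $\mu$, name the user's relation after as few tests as possible, assuming that this relation has positive probability.*

A class $\mathcal C$ of candidates corresponds to the uniform prior on $\mathcal C$. We call $\mu$ *explicit* if it is given as a list of graphs with rational probabilities.

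## 3 Elicitation of p-skyline relations

### 3.1 Lower bounds

**Proposition 1.**

1. *Every strategy for a prior $\mu$ asks on average at least $\sum_\succ\mu(\succ)\log(1/\mu(\succ))$ tests. For a class $\mathcal C$, this is $\log|\mathcal C|$.*
2. *Some class of $n+1$ p-skyline relations requires $n$ tests.*
3. *Some class of $n(n-1)+1$ p-skyline relations requires $n(n-1)$ tests if only tests with $|L|=|R|=1$ are allowed.*

Thus a general upper bound needs both an information term and a term linear in $n$. It also needs tuples that differ in more than two attributes.

### 3.2 Parent searches

**Definition 2 (Parent search).** Given an attribute $B$ and a list $\sigma=(B_1,\dots,B_k)$ of other attributes, `last`$(B,\sigma)$ returns the last parent of $B$ in $\sigma$, or *none*.

The test $(\{B_t,\dots,B_k\},\{B\})$ reveals whether the result has position at least $t$. Binary search therefore performs a parent search with at most $\lceil\log n\rceil$ tests.

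A p-graph can have quadratically many immediate parent–child pairs, so we cannot afford a search for each. The following known property of series-parallel orders [20] provides a shortcut.

**Lemma 1.** *In a p-graph, two attributes with a common immediate parent have the same parents.*

Algorithm 1 first lists the attributes so that parents precede children. It then finds the immediate parents of each attribute in turn, stopping early when Lemma 1 applies.

```
Algorithm 1  attach
 1  σ := a list containing one attribute
 2  for each other attribute B:
 3     insert B right after last(B, σ), or at the front if none
 4  let σ = (A_1, ..., A_n);  Pa(A_1) := ∅
 5  for i := 2 to n:
 6     P := ∅
 7     loop
 8        C := last(A_i, the list A_1, ..., A_{i-1} without P)
 9        if C = none: exit loop
10        if C has a child among A_1, ..., A_{i-1}:
11           P := Pa(D) for the first such child D; exit loop
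12        P := P ∪ {C} ∪ Pa(C)
13     Pa(A_i) := P
```

**Example 2.** Take $(A\otimes B)\,\&\,(C\otimes D)$ and the list $(A,B,C,D)$. The search for $B$ returns *none*. The searches for $C$ return $B$, then $A$, then *none*. The first search for $D$ returns $B$, which already has the child $C$. So $D$ receives the parents of $C$.

**Theorem 1.** *Algorithm 1 finds the p-graph of every p-skyline relation with at most $3(n-1)$ parent searches. With binary search, it runs in polynomial time and asks at most $3(n-1)\lceil\log n\rceil$ tests.*

### 3.3 Using prior knowledge

Since there are only $O(n)$ searches, we can follow Fredman [10] and bias each one towards its likely results.

**Theorem 2 (p-skyline elicitation).** *For every prior $\mu$ on p-skyline relations, some strategy identifies each $\succ$ with $\mu(\succ)>0$ after at most*
$$\log\frac1{\mu(\succ)}+6(n-1)$$
*tests. For explicit $\mu$, it runs in time polynomial in the size of $\mu$.*

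**Corollary 1.** *For every nonempty class $\mathcal C$ of p-skyline relations, the optimal worst-case number of tests lies between $\log|\mathcal C|$ and $\log|\mathcal C|+6n$.*

For instance, $\mathcal C$ may consist of all relations that fit the superior and inferior examples collected as in [18]. The corollary then determines, to within $6n$, the number of follow-up questions needed to remove the remaining ambiguity.

Say that two relations have the same *shape* if their p-graphs are isomorphic. Let $a(\succ)$ be the number of relations with the shape of $\succ$.

**Corollary 2.** *A single strategy identifies every p-skyline relation $\succ$ after at most $\log a(\succ)+9n$ tests. Even a strategy that is told the shape needs $\log a(\succ)$ tests on some relation of that shape. In particular, the optimal worst-case number of tests for all p-skyline relations lies between $\log n!$ and $\log n!+9n$.*

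**Example 3.** Suppose the attributes form $k$ tiers of decreasing importance, with Pareto accumulation inside each tier. Then $a(\succ)\le k^n$. The strategy asks at most $n\log k+9n$ tests without being told that there are tiers.

## 4 Elicitation without the Envelope property

`Envelope` comes from the syntax of p-expressions, and a user need not obey it. Without it there are at least $2^{\lfloor n^2/4\rfloor}$ importance graphs, because any set of edges from one half of $\mathcal A$ to the other is a strict partial order. Lemma 1 also fails. Nevertheless, any prior knowledge can still be exploited.

**Theorem 3 (Arbitrary importance graphs).** *There is an absolute constant $c$ with the following property. For every prior $\mu$ on importance graphs, some strategy identifies each $\Gamma$ with $\mu(\Gamma)>0$ after at most*
$$c\left(\log\frac1{\mu(\Gamma)}+n\right)$$
*tests. For explicit $\mu$, it runs in time polynomial in the size of $\mu$.*

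By Proposition 1, this is optimal up to a constant factor for every class with $\log|\mathcal C|\ge n$, and the term $n$ cannot be dropped.

**Example 4.** Each of $d$ committee members ranks the attributes. One attribute counts as more important than another when all members agree. There are at most $(n!)^d$ such graphs, so $O(dn\log n)$ questions to the committee suffice.

### 4.1 Line questions

Let $M$ be the adjacency matrix of the hidden graph. The two tests of Example 1 have a simple meaning for $M$.

**Definition 3 (Line question).** A *row question* asks whether some chosen entries of one row are all 1. A *column question* asks whether some chosen entries of one column are all 0. A matrix *passes* the question if the answer is yes, and *fails* it otherwise.

The row question on $\{A\}\times R$ is the test $(\{A\},R)$. The column question on $L\times\{B\}$ is the negation of the test $(L,\{B\})$. Diagonal entries are known to be 0, and empty questions are always passed. So each line question costs at most one test.

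We prove Theorem 3 for every prior on $n\times n$ Boolean matrices, using only line questions. Put $\ell=\log(1/\mu(M))$.

Every matrix has $2n$ *full questions*: one on all the ones of each row, and one on all the zeros of each column. Together they verify it. However, a failed verification may reveal only a few bits. The direct analysis of repeated guessing and verifying therefore gives the *product* of $n$ and $\ell$. We need their sum.

### 4.2 Guessing

We work in a rectangle $I\times J$ of rows and columns, and keep a set $Z$ of entries confirmed to be 0. A row $i$ is *$J$-open* in a matrix $N$ if $N[i,j]=0$ for some $j\in J$ with $(i,j)\notin Z$. If a row is not $J$-open in $M$, a single row question settles all its entries in $J$.

For a prediction $H$ and a matrix $N$, we count three kinds of error:

- $e_1(H,N)$ is the number of rows of $I$ with an entry in $J$ that is 1 in $H$ and 0 in $N$;
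- $e_2(H,N)$ is the number of columns of $J$ with an entry in $I$ that is 0 in $H$ and 1 in $N$;
- $e_3(H,N)$ is the number of rows of $I$ that are $J$-open in $H$ but not in $N$.

Let
$$e(H,N)=\frac13\left(\frac{e_1(H,N)}{|I|}+\frac{e_2(H,N)}{|J|}+\frac{e_3(H,N)}{|I|}\right)\in[0,1].$$

Every candidate matrix $N$ has a weight $w(N)$, initially $\mu(N)$. The weights persist throughout the elicitation. After each question, candidates that contradict the answer get weight 0. The *majority matrix* takes in each entry a value supported by at least half the total weight. A question is *balanced* if the candidates failing it carry between $1/3$ and $2/3$ of the total weight.

```
Algorithm 2  guess(I, J, s)
 1  for t := 1 to s:
 2     while some full question of the current majority matrix
             is failed by more than 1/3 of the total weight:
 3        ask a balanced line question
 4     H_t := the current majority matrix
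 5     ask the full question of H_t failed by the largest weight
 6     w(N) := w(N) · (1 + e(H_t, N)) for every N
 7  return the entrywise majority F of H_1, ..., H_s
```

Ties are broken arbitrarily. Line 6 *rewards* candidates on which the prediction is poor. As the total weight never grows, the hidden matrix cannot be rewarded often.

We call $s$ the *scale* of the guess. The guess is *faulty* if
$$e_1(F,M)>|I|/32,\quad e_2(F,M)>|J|/32,\quad\text{or}\quad e_3(F,M)>|I|/32.$$
The algorithm does not know which guesses are faulty.

**Lemma 2.** *The question required in line 3 always exists. Over any sequence of calls of `guess`, with any other questions asked between them, line 3 is executed at most $2\ell$ times, and the scales of the faulty guesses sum to at most $192\ell$.*

### 4.3 Closing rows

The next procedure confirms zeros until few rows remain open. It requires that $I$ and $J$ be nonempty, that $s$ be a power of 32, and that $|J|\le s$.

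```
Algorithm 3  close(I, J, s)
 1  loop
 2     F := guess(I, J, s)
 3     I' := the rows of I that are J-open in F
 4     if |I'| ≤ |I|/8: return
 5     for each j in J:
 6        ask the column question on {(i,j) : i in I, F[i,j] = 0}
 7        if it is passed, add these entries to Z
 8     J' := the columns whose question was failed
 9     if 0 < |J'| ≤ s/32: close(I', J', s/32)
```

Each level of the recursion may leave a small fraction of the rows open. Left alone, these losses would accumulate. The loop prevents this by repeating the work on the rows that remain open. The repetition is affordable because each recursive call has a scale 32 times smaller.

**Lemma 3.** *A call `close`$(I,J,s)$ terminates. Let $\Phi$ be the total scale of the faulty guesses made during it, including those in nested calls.*

1. *Apart from line 3 of `guess`, the call asks at most $8s+212\Phi$ questions.*
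2. *If its last guess is not faulty, then on return at most $5|I|/32$ rows of $I$ are $J$-open in $M$.*

The first bound does not depend on the number of rows. The main procedure uses `close` to shrink the longer side of the unknown rectangle.

```
Algorithm 4  identify
 1  I := all rows;  J := all columns
 2  while I and J are nonempty:
 3     if |I| ≥ |J|:
 4        Z := ∅;  s := the least power of 32 with s ≥ |I|
 5        close(I, J, s)
 6        for each i in I:
 7           ask the row question on {(i,j) : j in J, (i,j) not in Z}
 8           if it is passed, record row i and remove i from I
 9     else: do the same, exchanging rows with columns and 0 with 1
```

The Appendix shows that Algorithm 4 meets the bound of Theorem 3.

## 5 Limits of elicitation by tests

### 5.1 Repeated attributes

Another way to generalize p-skyline relations is to let an attribute occur several times in a p-expression. Unlike dropping `Envelope`, this destroys the bound.

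**Theorem 4.** *Let $n=mq+1$ with $m,q\ge2$. There is a class of $q^m+1$ relations, induced by p-expressions of length $O(n)$, that requires $q^m$ tests. In each expression, one attribute occurs at most $m+1$ times and the others at most twice.*

For $q=2$, a class with $\log|\mathcal C|\le n$ requires $2^{(n-1)/2}$ tests. For $m=2$, no attribute occurs more than three times, yet a class with $\log|\mathcal C|=O(\log n)$ requires $(n-1)^2/4$ tests.

### 5.2 Stored tuples

Our strategies construct the tuples they present. This freedom is needed even if we only want the best tuples of one table.

**Proposition 2.** *Let $n=2m+3$ with $m\ge1$, and let $k=\binom{2m}m$. There are a table of $2k$ tuples and a class of $k+1$ p-skyline relations for which finding the undominated tuples requires $k$ tests, if only tuples of the table may be compared.*

With constructed tuples, $O(n)$ tests suffice for the same class by Corollary 1.

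## 6 Related work

### 6.1 Preference elicitation

The accumulation operators are due to Kießling [14]. Mindolin and Chomicki [18] introduced p-graphs and their elicitation from superior and inferior examples, a form of feedback used earlier in [13]. Their dominance criterion (F3) is our starting point. The evaluation of p-skyline queries is studied in [17]. None of these works bounds the number of chosen questions needed to identify a p-graph.

Learning lexicographic preferences is studied in [8], and learning their conditional variants in [3]. An unconditional lexicographic preference is the special case in which the p-graph is a total order, and there elicitation amounts to sorting. Query learning of CP-nets is studied in [15].

### 6.2 Identifying orders by queries

Fredman's bound [10] was extended to arbitrary priors on total orders by Moran and Yehudayoff [19]. The underlying weighted search is due to Gilbert and Moore [11]. Our derivation of Theorem 2 from Theorem 1 is their method. The new step is the reduction of p-graph elicitation to $O(n)$ searches. Restricted questions that approach the cost of coding are also studied in [6, 21].

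Faigle and Turán [9] and Daskalakis et al. [7] identify partial orders by comparing two elements at a time. The latter use weighted searches to obtain $2\log N_w(n)+4wn$ comparisons, where $N_w(n)$ counts the orders of width at most $w$. The additive term is quadratic for wide orders such as the skyline p-graph, and Proposition 1 shows that a quadratic term is unavoidable for pairwise questions. With tuple comparisons, Theorem 3 has additive term $O(n)$ for every width and every prior.

General methods of exact learning [2, 12] multiply the cost of verifying a hypothesis by $\log|\mathcal C|$, up to a logarithmic saving. Theorem 3 replaces this product by a sum for line questions. The procedure `guess` uses familiar tools: halving, multiplicative weights [16], and voting over a sequence of hypotheses. We know of no earlier counterpart of the recursion in `close`. Theorem 4 adapts Angluin's lower bound for learning monotone formulas with membership queries [2].

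## 7 Conclusion and future work

With constructed tuples and correct answers, p-skyline relations can be elicited within $O(n)$ tests of the information bound. For arbitrary importance graphs, the same holds up to a further constant factor.

Several questions remain open. We do not know whether $\log n!+O(n)$ tests can be achieved for p-skyline relations in time polynomial in $n$. The constant in Theorem 3 is large, and we do not know how close to 1 the coefficient of the information term can be. Finally, our results are theoretical. Applying them would require handling mistaken answers and studying how reliably people compare tuples that differ in many attributes.

## Appendix: Proofs

The lower bounds use the following observation.

**Observation 1.** *Let $\succ_0,\succ_1,\dots,\succ_k$ be relations such that each allowed test distinguishes $\succ_0$ from at most one other. A strategy that must tell $\succ_0$ from all the others asks at least $k$ tests on $\succ_0$.*

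Indeed, after fewer tests some $\succ_i$ with $i\ge1$ still agrees with every answer.

**Proof of Proposition 1.** (1) The answer sequences of the candidates form a binary prefix code. Its expected length is at least the entropy of $\mu$.

(2) Take the skyline relation and, for each $B$, the relation $\bigl(\bigotimes_{A\ne B}A\bigr)\,\&\,B$. The skyline relation answers no to every test with $L,R$ nonempty. The relation for $B$ answers yes only if $R=\{B\}$. Apply Observation 1.

(3) Take the skyline relation and the $n(n-1)$ graphs with a single edge, which are p-graphs by (F1). The test $(\{A\},\{B\})$ distinguishes only the graph with the edge $(A,B)$ from the skyline relation. Apply Observation 1. ∎

**Proof of Lemma 1.** Let $C$ be an immediate parent of distinct attributes $B$ and $D$. By symmetry, it suffices to show that every parent $A\ne C$ of $B$ is a parent of $D$.

Since $C$ is an immediate parent of $B$, neither $(C,A)$ nor $(D,B)$ is an edge. In particular $A\ne D$, so the four attributes are distinct. `Envelope`, applied to $(A,B),(C,D),(C,B)$, gives the edge $(A,D)$. ∎

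**Proof of Theorem 1.** We first show that parents always precede their children in $\sigma$. When $B$ is inserted, it follows all its parents in the list. Let $D$ be a child of $B$ in the list. The last parent of $B$, if it exists, is a parent of $D$ by transitivity, and so precedes $D$. Hence $B$ is inserted before $D$.

Now assume that the parents of $A_1,\dots,A_{i-1}$ have been found correctly. Whenever line 8 is reached, $P$ is a subset of the true parent set of $A_i$ and contains all parents of its own members. Both facts follow from transitivity. If the search returns *none*, then $P$ is the whole parent set.

Suppose it returns $C$. Then $C$ is an immediate parent of $A_i$. Otherwise some child of $C$ would be a parent of $A_i$. That child comes after $C$, so it belongs to $P$, and this would force $C\in P$.

If line 11 is reached, $C$ is also an immediate parent of $D$, since an attribute between them would be an earlier child of $C$. Lemma 1 gives $Pa(A_i)=Pa(D)$. This proves correctness.

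Lines 2–3 use $n-1$ searches. Another $n-1$ searches end the inner loops. Every other search returns an attribute $C$ whose first child in $\sigma$ is the current $A_i$, and then puts $C$ into $P$. This happens at most once for each $C$, and never for $A_n$. So there are at most $3(n-1)$ searches, each with at most $n$ possible results. ∎

**Proof of Theorem 2.** We recall the weighted search of [11]. Number the results of a parent search $0,\dots,k$, where 0 means *none*, and let them have probabilities $p_0,\dots,p_k$. Put $x_r=p_0+\dots+p_{r-1}+p_r/2$.

Let $r$ be the true result, with $p_r>0$. The points $x_0,\dots,x_k$ are nondecreasing, so for any $y$, at most one test decides whether $x_r\ge y$. Bisect $[0,1)$ until the current interval contains the point of only one result of positive probability. All other such points are at distance more than $p_r/2$ from $x_r$. Hence $\lceil\log(2/p_r)\rceil\le\log(1/p_r)+2$ tests suffice.

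Run Algorithm 1 with this search. For each search, take the distribution of its result under $\mu$, conditioned on the results of the earlier searches. The results together determine the p-graph, so the conditional probabilities of the observed results multiply to $\mu(\succ)$. Summing over at most $3(n-1)$ searches gives the bound. For explicit $\mu$, the probabilities are computed by scanning the list. ∎

**Proof of Corollaries 1 and 2.** Corollary 1 follows from Proposition 1 and Theorem 2 for the uniform prior.

For Corollary 2, there are at most $4^{n-1}$ ordered binary trees with $n$ leaves, and $2^{n-1}$ ways to label their internal nodes with operators. So there are fewer than $8^n$ shapes. Choose a shape uniformly, and then a relation of that shape uniformly. This prior has $\mu(\succ)\ge8^{-n}/a(\succ)$, and Theorem 2 gives the upper bound.

The lower bound is Proposition 1 for the class of relations of one shape. Finally, $a(\succ)\le n!$ by (F2), with equality when the p-graph is a total order. ∎

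**Proof of Lemma 2.** Let $V$ denote the current total weight. It is positive because $M$ never loses weight.

*Balanced questions exist.* Suppose a full question of the majority matrix is failed by weight more than $V/3$. Each of its entries, asked alone, is failed by weight at most $V/2$. If one is failed by weight at least $V/3$, that entry gives a balanced question. Otherwise add the entries one at a time. Each addition raises the failing weight by less than $V/3$, so when this weight first exceeds $V/3$, it is below $2V/3$.

Thus each execution of line 3 multiplies the total weight by at most $2/3$.

*Lines 5–6 together do not increase the total weight.* Consider a random line question of one of the following three kinds, each chosen with probability $1/3$.

- Choose $i\in I$ uniformly and ask about the ones of $H_t$ in $\{i\}\times J$.
- Choose $j\in J$ uniformly and ask about the zeros of $H_t$ in $I\times\{j\}$.
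- Choose $i\in I$ uniformly. If $i$ is $J$-open in $H_t$, fix an entry witnessing this and ask whether it is 0. Otherwise ask an empty question.

A matrix $N$ fails the first kind with probability $e_1(H_t,N)/|I|$ and the second with probability $e_2(H_t,N)/|J|$. It fails the third with probability at least $e_3(H_t,N)/|I|$, because a row that is not $J$-open in $N$ has a 1 at the witnessing entry.

So one of these questions is failed by weight at least $E=\sum_Nw(N)\,e(H_t,N)$. Each of them is part of a full question of $H_t$. Therefore the question of line 5 is failed by weight at least $E$. By the exit condition of line 2, it is failed by weight at most $V/3$.

If $M$ passes it, the total weight after line 6 is at most $(V-E)+E=V$. If $M$ fails it, the total weight after line 6 is at most $2V/3$.

*Counting.* Suppose line 3 has been executed $k$ times so far. Let $\varepsilon_1,\varepsilon_2,\dots$ be the values of $e(H_t,M)$ in all executions of line 6 so far. The weight of $M$ is at most the total weight, so
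$$\mu(M)\prod_u(1+\varepsilon_u)\le(2/3)^k.$$
Since $\log(1+x)\ge x$ on $[0,1]$,
$$k\log\tfrac32+\sum_u\varepsilon_u\le\ell.\tag{1}$$
In particular, $k\le2\ell$.

Consider one guess of scale $s$. The sets $I,J,Z$ do not change during it. Every entry of its result $F$ agrees with at least $s/2$ of the matrices $H_t$. A row or column counted by $e_1(F,M)$, $e_2(F,M)$ or $e_3(F,M)$ is counted on account of a single entry of $F$. Hence it is counted in the same way for at least $s/2$ of the $H_t$, and
$$\sum_{t=1}^se(H_t,M)\ge\frac s2\,e(F,M).$$
A faulty guess has $e(F,M)>1/96$, so it contributes more than $s/192$ to the sum in (1). ∎

**Proof of Lemma 3.** Call a finished call of `close` *faulty* if its last guess is faulty.

*Part 2.* Let $F$ be the last guess of a finished call that is not faulty. Let $i\in I$ be $J$-open in $M$, with witnessing entry $(i,j)$. If $F[i,j]=0$, then $i\in I'$. Otherwise $i$ is counted by $e_1(F,M)$. So there are at most $|I|/8+|I|/32=5|I|/32$ such rows.

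*Clean iterations.* Consider a finished iteration of the loop that does not return in line 4. Call it *clean* if neither its own guess nor its recursive call, if any, is faulty. Otherwise call it *unclean*.

In a clean iteration, $|J'|=e_2(F,M)\le|J|/32\le s/32$. So the recursive call is made unless $J'$ is empty.

Let $i\in I$ be $J$-open in $M$ at the end of a clean iteration, with witness $(i,j)\notin Z$. If $F[i,j]=1$, then $i$ is counted by $e_1(F,M)$. If $F[i,j]=0$, then $i\in I'$ because $Z$ only grows. Also $j\in J'$, since otherwise line 7 would have added $(i,j)$ to $Z$. In this case $i$ is a row of $I'$ that is $J'$-open in $M$ after the recursive call.

By Part 2, at most $|I|/32+5|I'|/32$ rows of $I$ are then $J$-open in $M$. If the next guess is not faulty, its error $e_3$ is at most $|I|/32$. The next value of $|I'|$ is therefore at most
$$\frac{|I|}{16}+\frac{5|I'|}{32}.$$
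In three consecutive clean iterations, the ratio $|I'|/|I|$ would be at most $1$, then $7/32$, then $99/1024$. The last number is below $1/8$, so the third iteration would have returned. Hence *no three consecutive iterations are clean*. It follows that a call with $u$ unclean iterations has begun at most $3u+3$ iterations.

*Part 1 and termination.* Stop the given call at any moment. Give each call and each iteration the scale $s$ with which it runs. Let $Q$ be the total scale of all iterations begun so far, including nested ones.

Each iteration makes at most one recursive call, of a scale 32 times smaller. So the total scale of all calls is at most $s+Q/32$.

An unclean iteration has either a faulty guess of its own scale, or a recursive call whose last guess is faulty and has a scale 32 times smaller. No guess accounts for two iterations in this way. So the total scale of the unclean iterations is at most $32\Phi$, with $\Phi$ counted up to the present moment. Consequently
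$$Q\le3\left(s+\frac Q{32}\right)+96\Phi,\qquad\text{and so}\qquad Q\le4s+106\Phi.$$
By Lemma 2, $\Phi\le192\ell$ at all times, and line 3 of `guess` is executed at most $2\ell$ times. Hence the call terminates.

An iteration of scale $s'$ asks $s'$ questions in line 5 of `guess` and at most $s'$ column questions of its own. The total is at most $2Q\le8s+212\Phi$. ∎

**Proof of Theorem 3.** Call an iteration of the while loop of Algorithm 4 a *round*. Transposing and complementing every matrix exchanges row and column questions. So Lemmas 2 and 3 cover line 9 as well, with the same weights, and it suffices to describe rounds with $|I|\ge|J|$.

All entries outside $I\times J$ are known at the start of each round. Indeed, a row is removed only after passing the question in line 7. Its entries in $J$ are then known to be 0 on $Z$ and 1 elsewhere. So $M$ is known when the algorithm stops.

The rows that fail in line 7 are exactly those that are $J$-open in $M$. If the call in line 5 is not faulty, Lemma 3 shows that at least $27|I|/32$ rows are removed. Since $|I|\ge|J|$, the quantity $|I|+|J|$ is multiplied by at most $37/64$. This quantity starts at $2n$ and never grows, and $s<32|I|$. So the scales of such rounds sum to $O(n)$.

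In every other round, the call in line 5 ends with a faulty guess of scale $s$. By Lemma 2, the scales of these rounds sum to at most $192\ell$. In particular, the number of rounds is finite.

Apart from line 3 of `guess`, a round asks at most $9s+212\Phi$ questions, where $\Phi$ is the total scale of its faulty guesses. Summing over the rounds and applying Lemma 2, the number of questions is at most
$$2\ell+9\bigl(O(n)+192\ell\bigr)+212\cdot192\,\ell=O(\ell+n).$$
Each question costs at most one test.

For explicit $\mu$, the value $\ell$ is at most the size of $\mu$. There are $O(\ell+n)$ weight updates, each by rationals of $O(\log n)$ bits. Every other step takes polynomially many scans of the candidate list. So the running time is polynomial in the size of $\mu$. ∎
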